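# LOST IN DEPTH: HOW MUCH OF A GRAPH SURVIVES ITERATED LINE GRAPH TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A connected graph $G$ other than a path, a cycle or the claw can be recovered from each iterated line graph $L^r(G)$, and 3-WL separates any two such graphs once $r$ is large. We ask how much of $L^r(G)$ carries this information. If $G$ is regular, a typical vertex of $L^r(G)$ is built from a region of $G$ of radius $\log^* r+O(1)$. Most vertices therefore involve all of $G$ only at a depth given by a tower of exponentials, and the mean distance in $L^r(G)$ is $r-2\log^* r+O(1)$. In the irregular case, after finitely many initial steps, a typical vertex stays within distance two of the maximum-degree vertices, however large $r$ becomes. We also prove that $L^r(G)$ and $L^r(H)$ can be made isomorphic by deleting a vanishing fraction of their edges if and only if the ratio of their orders tends to one. For every non-isomorphic pair missed by 1-WL, this fraction is $2^{-\Theta(r)}$.

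## 1 Introduction

Line graph transformation changes which graphs the Weisfeiler–Leman (WL) tests distinguish. One step strictly strengthens 3-WL (Yang, 2026), and Kunisky & Sawczuk (2026) determine the WL dimension on the root graphs needed to simulate one step. Anonymous (2027) proves that 3-WL separates every non-isomorphic pair after finitely many steps. That proof finds vertices of a deep iterate that encode an enumeration of the whole root graph.

An exact test can react to a single vertex, and $L^r(G)$ has $2^{r^2/2+O(r)}$ vertices. These results therefore leave open whether the root is visible throughout its iterates or only in a negligible part of them. The difference matters to any model that samples its input or tolerates small changes to it. We ask how much of $G$ enters a typical vertex of $L^r(G)$, and how much of $L^r(G)$ must change to obtain $L^r(H)$.

Earlier asymptotic results mainly concern extremal vertices. The maximum and minimum degrees eventually follow the recurrence $d\mapsto 2d-2$ (Hartke & Higgins, 1999; 2003), and Sanghi et al. (2026) study the resulting constant for the maximum degree. The diameter is $r+O(1)$ and the radius is $r-\sqrt{2\log r}+O(1)$ (Niepel et al., 1996). For averages, there is a one-step inequality for the mean degree (Caro et al., 2021), and the Wiener index is convex in $r$ (Knor et al., 2012). We know of no earlier description of a typical vertex.

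We find that the root is confined to a very small part of its iterates. In a regular graph, a typical vertex gains one more layer of $G$ each time the depth is exponentiated. In an irregular graph, this growth can stop altogether. Moreover, although WL-equivalent graphs can differ in a constant fraction of their edges (O'Donnell et al., 2014; Dahan et al., 2026), their iterates differ in an exponentially small fraction. The transformation that lets 3-WL separate a hard pair also makes the two graphs almost isomorphic.

**Contributions.**

1. We prove a $\log^*$ law for typical vertices over regular roots, and determine the mean distance up to an additive constant (Sections 3.1 and 3.2).
2. We prove that typical vertices concentrate within distance two of the maximum-degree vertices (Section 3.3).
3. We characterize the pairs whose iterates merge in edit distance (Section 4.1).
4. We prove exponential upper and lower bounds on this distance for pairs missed by 1-WL (Section 4.2).

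## 2 Background and Notation

Graphs are simple, and are finite except for universal covers. Write $d(v)$ for degree and $N(v)$ for the set of neighbors. Let $N^k[S]$ be the set of vertices within distance $k$ of $S$, which is empty for $k<0$, and put $N[S]=N^1[S]$. Logarithms have base two, and $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to at most one.

**Iterates.** Write $G_r=L^r(G)$. Its order, size and mean degree are $n_r$, $m_r$ and $\bar d_r$. If $G$ has maximum degree $\Delta\geq3$, all degrees in $G_r$ are at most
$$\Delta_r=2^r(\Delta-2)+2,$$
with equality when $G$ is regular. A connected graph is *prolific* if it is not a path, a cycle or the claw.

**Histories and flags.** A vertex $a=\{p,q\}$ of $G_{t+1}$ has two *parents* $p,q\in V(G_t)$. Following Knor & Niepel (1998) and Anonymous (2027), we regard $a$ as a *history* of nested parent pairs. Its *footprint* $F(a)\subseteq V(G)$ is its set of ancestors at depth zero.

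A *flag* is a sequence $(a_0,\dots,a_r)$ with $a_t\in V(G_t)$ and $a_t\in a_{t+1}$. To sample a uniform flag, choose $a_r$ uniformly and then repeatedly choose a parent by a fair coin.

**Edit distance.** Let $\operatorname{ed}(X,Y)$ be the least total number of edge deletions that makes $X$ and $Y$ isomorphic, ignoring isolated vertices. Put
$$\varepsilon(X,Y)=\frac{\operatorname{ed}(X,Y)}{|E(X)|+|E(Y)|}.$$
Deleting edges of $X$ deletes vertices of $L(X)$. Our upper bounds thus also give large isomorphic induced subgraphs one depth later.

## 3 Typical Histories

### 3.1 Each layer costs an exponentiation

A history with footprint $V(G)$ already exists at depth $|V(G)|-1$: start with a spanning tree and repeatedly take a spanning tree of its line graph. Typical footprints grow far more slowly.

**Theorem 1** (Log-star law). *For every $d\geq3$ there is a constant $C_d$ with the following property. For every connected $d$-regular graph and all integers $r,k\geq0$, a uniform flag satisfies*
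$$N^{\log^*r-k}[a_0]\ \subseteq\ F(a_r)\ \subseteq\ N^{\log^*r+k}[a_0]$$
*with probability at least $1-C_d2^{-k^2/5}$.*

*Proof idea.* A root vertex that enters the history at depth $s$ occupies one of its $2^s$ leaves. Its share of the leaves stays exponentially small in $s$, and this share is the rate at which it brings in its own neighbors (Appendix B.1). □

Let $r^*$ be the first depth at which at least half of all histories have footprint $V(G)$. Theorem 1 gives
$$\operatorname{rad}(G)-O_d(1)\leq\log^*r^*\leq\operatorname{diam}(G)+O_d(1).$$
For the prism on $n$ vertices, $r^*$ is a tower of twos of height $n/4+O(1)$.

### 3.2 Mean distance

Let $\operatorname{md}(X)$ be the expected distance between two independent uniform vertices. It is twice the Wiener index divided by $|V(X)|^2$.

**Theorem 2** (Mean distance). *For every connected $d$-regular graph $G$ with $d\geq3$ and every $r\geq0$,*
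$$\operatorname{md}(G_r)=\operatorname{md}(G)+r-2\log^*r+O_d(1).$$

*Proof idea.* Each transformation adds one to the distance between two histories, and each layer gained by either footprint removes one (Appendix B.2). □

### 3.3 Does a typical history eventually reach every vertex?

Let $M=M(G)$ be the set of vertices of maximum degree. Call $G$ *settled* if it has minimum degree at least three and no component of $G[M]$ is a path. A single vertex counts as a path. Every sufficiently deep iterate of a prolific graph is settled (Appendix A.2).

**Theorem 3** (Radius two). *If $G$ is settled, a uniform vertex $a$ of $G_r$ satisfies $F(a)\subseteq N^2[M]$ with probability tending to one as $r\to\infty$. Equivalently,*
$$n_r(G)\sim n_r\big(G[N^2[M]]\big).$$

*Proof idea.* A history that leaves $M$ early loses degree at every later step, and so has few descendants. Almost all flags therefore stay in $M$ for about $\log r$ steps. Vertices at distance two then arrive too late to bring in their neighbors by depth $r$ (Appendix B.4). □

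Thus a typical deep history involves the whole root when the root is regular, but misses everything at distance three or more from $M$ in general.

## 4 Iterated Line Graphs Merge in Edit Distance

### 4.1 Order is the only obstruction

**Theorem 4** (Merging criterion). *For prolific graphs $G,H$,*
$$\varepsilon(G_r,H_r)\to0\quad\Longleftrightarrow\quad n_r(G)/n_r(H)\to1.$$

*Proof idea.* Deep iterates are nearly regular. The iterates of a regular graph can be cut, along few edges, into pieces that depend only on the degree and the depth. It remains to match the numbers of pieces (Appendices B.5 and B.6). □

Theorems 3 and 4 immediately give the following.

**Corollary 5.** *If $G,H$ are connected and settled, and $G[N^2[M(G)]]\cong H[N^2[M(H)]]$, then $\varepsilon(G_r,H_r)\to0$.*

For example, suppose both ends of an edge $uv$ lie outside $N^2[M]$. Delete $uv$, delete an edge $xy$ of a disjoint connected cubic graph, and add $ux$ and $vy$. The iterates of the old and new graphs merge, however large the inserted graph is.

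### 4.2 Pairs missed by 1-WL merge exponentially

**Theorem 6** (Rate of merging).

1. *If $G,H$ are $d$-regular graphs of the same order, with $d\geq3$, then $\varepsilon(G_r,H_r)\leq4\sqrt{r+1}\,2^{-r/2}$ for every $r$.*
2. *If $G,H$ are prolific and 1-WL-equivalent, then $\varepsilon(G_r,H_r)\leq2^{-r/2+O(\log^2r)}$.*
3. *If $G,H$ are prolific and non-isomorphic, then $\varepsilon(G_r,H_r)\geq2^{-O(r)}$.*

*The implicit constants depend on the pair.*

*Proof idea.* Place each history at the midpoint of its parents. The mean squared edge length roughly halves at each step. Adjacent histories therefore rarely have different centers in the universal cover, and we cut where they do (Appendix B.5). The lower bound follows from a stability form of Whitney's theorem (Appendix B.7). □

Matching isomorphic pieces after a small cut is the strategy used by Newman & Sohler (2013) for hyperfinite graphs of bounded degree. Here the degrees and pieces are unbounded, and the main step is to find the cut.

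The first bound does not depend on the order or degree, and applies to regular CFI pairs and to strongly regular graphs. Suppose an encoder is $K$-Lipschitz with respect to $\varepsilon$ and separates such a pair at depth $r$ with a fixed margin. Then $K=\Omega(2^{r/2}/\sqrt r)$, whatever its architecture.

## 5 Discussion and Conclusion

Iteration makes every pair separable by exact 3-WL. For pairs missed by 1-WL, it also confines their difference to an exponentially small fraction of the graph. This gives one lower bound relevant to the question of conditioning raised by Anonymous (2027). It concerns sensitivity to the input, and we do not claim that it explains the floating-point failures reported there.

We have not determined the exact exponent in Theorem 6, nor shown that the radius in Theorem 3 is optimal. It also remains open whether exponential merging forces some iterates of the two graphs to be 1-WL-equivalent.

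## References

D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

Anonymous. 3-WL in depth: Universal graph identification via iterated line graph transformation. arXiv:2612.43306, 2027.

Y. Caro, J. Lauri, and C. Zarb. Index of parameters of iterated line graphs. arXiv:2105.02496, 2021.

A. Dahan, M. Grohe, D. Neuen, and T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.

S. G. Hartke and A. W. Higgins. Maximum degree growth of the iterated line graph. *Electronic Journal of Combinatorics*, 6:R28, 1999.

S. G. Hartke and A. W. Higgins. Minimum degree growth of the iterated line graph. *Ars Combinatoria*, 69:275–283, 2003.

M. Knor and Ľ. Niepel. Histories in iterated line graphs. *Zborník z výročnej konferencie Stavebnej fakulty STU*, 201–210, 1998.

M. Knor, P. Potočnik, and R. Škrekovski. The Wiener index in iterated line graphs. *Discrete Applied Mathematics*, 160, 2012.

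D. Kunisky and H. Sawczuk. Transfer of Weisfeiler-Leman equivalence under graph operations. arXiv:2611.05366, 2026.

I. Newman and C. Sohler. Every property of hyperfinite graphs is testable. *SIAM Journal on Computing*, 42(3), 2013.

Ľ. Niepel, M. Knor, and Ľ. Šoltés. Distances in iterated line graphs. *Ars Combinatoria*, 43, 1996.

R. O'Donnell, J. Wright, C. Wu, and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*, 2014.

A. Sanghi, A. Dhar, and S. Kolay. On Euler paths and the maximum degree growth of iterated higher order line graphs. arXiv:2602.09585, 2026.

H. Whitney. Congruent graphs and the connectivity of graphs. *American Journal of Mathematics*, 54:150–168, 1932.

F. Yang. On the expressive power of implicit line-graph higher-order Weisfeiler–Leman. arXiv:2609.16412, 2026.

## A Mathematical Background and Proof Roadmap

### A.1 Proof roadmap

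Appendix A.3 proves three lemmas on histories. They yield a one-layer estimate for regular roots, from which Theorems 1 and 2 follow. Appendix B.3 compares settled graphs with regular graphs. We use that comparison both for Theorem 3 and to extend the cutting argument to irregular roots.

### A.2 Notation and cited results

We have $d(\{p,q\})=d(p)+d(q)-2$ and $n_{t+1}=m_t=n_t\bar d_t/2$. Convexity gives
$$\bar d_{t+1}-2\geq2(\bar d_t-2) \tag{A.1}$$
(Caro et al., 2021). If $G$ has minimum degree at least three, all degrees in $G_t$ exceed $2^t$, so $n_t\geq2^{t(t-3)/2}$.

We use the following published results.

- For a prolific graph, both the maximum and the minimum degree eventually follow $d\mapsto2d-2$ and are at least three (Hartke & Higgins, 1999; 2003).
- Connected graphs with isomorphic line graphs are isomorphic, except for the triangle and the claw (Whitney, 1932).
- Line transformation preserves 1-WL equivalence (Yang, 2026).
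- The stable 1-WL color of a vertex determines the universal cover rooted there (Angluin, 1980). Likewise, the two endpoint colors of an edge determine the cover rooted at that edge.

Once the maximum degree follows its recurrence, the subgraph induced by $M(G_{t+1})$ is the line graph of the subgraph induced by $M(G_t)$. Its path components eventually vanish, and its other components never become paths. Hence all deep iterates of a prolific graph are settled.

For fixed $c>0$ and large enough $s_0$, the sequence $s_{i+1}=\lfloor2^{cs_i}\rfloor$ satisfies
$$\log^*s_i=\log^*s_0+i+O_c(1). \tag{A.2}$$
Indeed, $\alpha s_{i+1}\geq2^{\alpha s_i}$ for $\alpha=c/2$, and the reverse inequality holds for $\alpha=2c$.

### A.3 Ancestry, drift and edge lengths

For $a\in V(G_t)$, let $w_a(v)$ count the flags from the root vertex $v$ to $a$, and let $w_a(S)=\sum_{v\in S}w_a(v)$. The total weight is $2^t$. Call a function $g$ on histories *additive* if $g(\{p,q\})=g(p)+g(q)$. Both $a\mapsto w_a(S)$ and $a\mapsto d(a)-2$ are additive.

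**Lemma 7** (Ancestry). *Let $a\in V(G_t)$ and $y\in V(G)$.*

1. *If $y\notin F(a)$, exactly $w_a(N(y))$ neighbors of $a$ have $y$ in their footprint.*
2. *If $c$ is a neighbor of $a$, then $F(c)\subseteq N[F(a)]$ and $|F(c)\setminus F(a)|\leq1$. Hence $F(a)$ is connected and has at most $t+1$ vertices.*
3. *If $y\in F(a)$, then $w_a(N[y])\geq t+1$.*

Part 2 is known (Knor & Niepel, 1998; Anonymous, 2027).

*Proof.* We use induction, the case $t=0$ being clear. Let $a=\{p,q\}$. Its neighbors are the pairs $\{p,q'\}$ with $q'\in N(p)\setminus\{q\}$, and the symmetric pairs through $q$.

For part 1, such a pair has $y$ in its footprint exactly when $y\in F(q')$, and this forces $q'\neq q$. The count is therefore $w_p(N(y))+w_q(N(y))$.

Part 2 follows from part 1 and the inclusion $F(\{p,q'\})\setminus F(a)\subseteq F(q')\setminus F(p)$.

For part 3, say $y\in F(p)$. Then $w_p(N[y])\geq t$, and $F(q)$ meets $N[y]$ by part 2. □

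**Lemma 8** (Drift). *For additive $g$, put $\partial g(a)=\sum_{c\in N(a)}(g(c)-g(a))$. Then*
$$\partial g(\{p,q\})=\partial g(p)+\partial g(q)+(d(p)-d(q))(g(p)-g(q)).$$

*Proof.* The neighbors through $p$ contribute
$$\sum_{c\in N(p)}(g(c)-g(q))=\partial g(p)+d(p)(g(p)-g(q)).$$
Add the symmetric expression for $q$. □

Let $\widetilde G$ be either $G$ itself or the union of the universal covers of its components. A covering is bijective on the edges at each vertex, so it induces coverings $\widetilde G_t\to G_t$. Over each component, the deck group acts simply transitively on the lifts of every vertex and edge.

Map $V(\widetilde G)$ into a Hilbert space by $\Phi$, and extend by $\Phi(\{p,q\})=(\Phi(p)+\Phi(q))/2$. Assume that all lifts of an edge of $G_t$ have the same length under $\Phi$. Let $e_t$ be the mean squared length of an edge of $G_t$, and put
$$\Lambda_r(G)=\prod_{t<r}\frac{\Delta_t}{\bar d_t}.$$

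**Lemma 9** (Contraction). *If $G$ has minimum degree at least three, then $e_r\leq3\cdot2^{-r}\Lambda_r(G)\,e_0$.*

*Proof.* Lift $p\in V(G_t)$, and let $z_1,\dots,z_{d(p)}$ be the vectors from its image to the images of its neighbors. The pairs of edges meeting at $p$ contribute squared length
$$\frac14\sum_{i<j}\|z_i-z_j\|^2\leq\frac{d(p)}4\sum_i\|z_i\|^2$$
to $G_{t+1}$. Summing over $p$ gives $m_{t+1}e_{t+1}\leq\Delta_tm_te_t/2$, that is, $e_{t+1}\leq e_t\Delta_t/\bar d_{t+1}$. Hence $e_r\leq e_0\Lambda_r\bar d_0/\bar d_r$. Finally, (A.1) gives $\bar d_r\geq2^r(\bar d_0-2)\geq2^r\bar d_0/3$. □

## B Proofs of the Main Results

The *growth chain* passes from $a_t$ to a uniformly chosen edge $a_{t+1}$ of $G_t$ at $a_t$. Write $F_t=F(a_t)$; these sets increase with $t$. For a regular root and uniform $a_0$, every initial segment of this chain is a uniform flag.

### B.1 The log-star law

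**Lemma 10** (One layer). *Consider the growth chain on a $d$-regular graph, $d\geq3$, with uniform $a_0$.*

1. *For $t\geq s$, we have $\Pr(F_t\not\subseteq N[F_s]\mid a_0,\dots,a_s)\leq9t\,2^{-s}$.*
2. *If $2^s\geq d$ and $t\geq2^{5s}$, then $\Pr(N[F_s]\not\subseteq F_t)=O(2^{-s/2})$, with an absolute constant.*

*Proof of part 1.* Condition on the chain through depth $s$, and put $g(a)=w_a(V(G)\setminus F_s)$. By regularity and Lemma 8, $\partial g$ is additive. It is at most $d$ at depth zero, hence at most $2^id\leq3\Delta_i$ at depth $i$. Therefore
$$\mathbb E\,g(a_{i+1})\leq2\,\mathbb E\,g(a_i)+3\qquad(i\geq s).$$
Since $g(a_s)=0$, we obtain $\mathbb E\,g(a_i)\leq3\cdot2^{i-s}$.

Suppose $F_i\subseteq N[F_s]$. By Lemma 7, the number of next steps that leave $N[F_s]$ is at most
$$\sum_{y\notin N[F_s]}w_{a_i}(N(y))\leq d\,g(a_i).$$
The first departure thus occurs at this step with probability at most $3d\,2^{i-s}/\Delta_i\leq9\cdot2^{-s}$. Sum over $i<t$.

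*Proof of part 2.* Map the vertices of $G_s$ to orthonormal vectors and extend by midpoints. For $i\geq s$, the image $\mu_i$ of $a_i$ is the conditional distribution of $a_s$ given $a_i$. By Lemma 7 applied to $G_s$, the support of $\mu_{5s}$ has at most $4s+1$ elements. Hence
$$\Pr\big(\mu_{5s}(a_s)<2^{1-s}\big)\leq(4s+1)2^{1-s}.$$

The length $\|\mu_{i+1}-\mu_i\|$ is half the length of a uniform edge of $G_i$. Lemma 9, with root $G_s$ and $e_0=2$, gives
$$\mathbb E\sum_{i\geq5s}\|\mu_{i+1}-\mu_i\|\leq\frac{\sqrt6}{2}\sum_{i\geq5s}2^{-(i-s)/2}\leq5\cdot2^{-2s}.$$
By Markov's inequality, outside an event of probability $O(s2^{-s})$ we have
$$\mu_i(a_s)\geq2^{-s} \tag{B.1}$$
for all $i\geq5s$.

Whether (B.1) holds at depth $i$ is determined by the chain through that depth. When it holds, every $v\in F_s$ has $w_{a_i}(v)\geq2^{i-2s}$. By Lemma 7, each $y\in N[F_s]\setminus F_i$ then enters at the next step with probability at least $2^{i-2s}/\Delta_i\geq2^{-3s}$.

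There are at most $(s+1)2^s$ candidates $y$, and $t-5s\geq2^{4s}$. The probability that (B.1) holds throughout and some candidate is still missing at depth $t$ is therefore at most $(s+1)2^s\exp(-2^s)$. □

*Proof of Theorem 1.* By increasing $C_d$, we may assume that $k$ is large in terms of $d$.

For the first inclusion, put $s_0=k^2$ and $s_{i+1}=2^{5s_i}$. By Lemma 10(2), with probability $1-O(2^{-k^2/2})$ we have $N^i[a_0]\subseteq F_{s_i}$ for all $i$. If $i=\log^*r-k$ is nonnegative, (A.2) gives $s_i\leq r$.

For the second inclusion, let $\tau_i$ be the first depth at which the footprint contains a vertex at distance $i$ from $a_0$. Its finite values increase strictly, and $\tau_i\geq i$. Call $i$ *fast* if $\tau_i<\infty$ and $\tau_{i+1}\leq2^{\tau_i/2}$.

Given the chain through a finite $\tau_i$, Lemma 10(1) bounds the probability that $i$ is fast by $9\cdot2^{-i/2}$. The probability of at least $j$ fast indices is thus at most
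$$\sum_{i_1<\dots<i_j}\ \prod_{l=1}^j9\cdot2^{-i_l/2}\leq31^j\,2^{-j(j-1)/4}.$$
By (A.2), at most $\log^*r+O(1)$ indices with $\tau_{i+1}\leq r$ are not fast. Failure of the second inclusion therefore requires $k-O(1)$ fast indices, which has probability $O(2^{-k^2/5})$. □

### B.2 Mean distance

*Proof of Theorem 2.* Run independent growth chains $(a_t)$ and $(b_t)$, and put
$$J_t=t-\operatorname{dist}(a_t,b_t).$$
We must show that $\mathbb E(J_r-J_0)=2\log^*r+O_d(1)$.

The distance between distinct edges in a line graph is one more than the least distance between their endpoints. This gives $0\leq J_{t+1}-J_t\leq2$. For $j\leq t$, let $\rho_j(t)$ be the distance in $G_j$ between the depth-$j$ ancestor sets of $a_t$ and $b_t$. The same observation gives $\rho_j(t)=\max(0,\rho_{j+1}(t)-1)$ for $j<t$, and so
$$\rho_j(t)=\max(0,j-J_t). \tag{B.2}$$

Let $s$ be large in terms of $d$, and put $j=\lfloor s/3\rfloor$. A fixed vertex of $G_{j-2}$ equals $b_{j-2}$ with probability $1/n_{j-2}$. It is therefore an ancestor of $b_s$ with probability at most $2^s/n_{j-2}$. Since $a_s$ has at most $s+1$ ancestors at that depth,
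$$\Pr(J_s\geq j-2)\leq(s+1)2^s/n_{j-2}=2^{-\Omega(s^2)}.$$
Outside this event, $\rho_j(s)=j-J_s\geq3$.

Apply Lemma 10 to both chains, with root $G_j$ and all depths reduced by $j$. Part 2 applies because $2^{s-j}\geq\Delta_j$. With probability $1-O(2^{-s/3})$, both ancestor sets gain at most one layer by depth $\lfloor2^{s/3}\rfloor$ and a full layer by depth $2^{5s}$. By (B.2), with probability $1-O(2^{-s/3})$,
$$J_{\lfloor2^{s/3}\rfloor}\leq J_s+2\leq J_{2^{5s}}.$$

Iterate each inequality from $s=k$, where $k$ is large in terms of $d$. Using (A.2), monotonicity of $J$, and $0\leq J_k-J_0\leq2k$, we obtain
$$\Pr\big(|J_r-J_0-2\log^*r|>3k\big)=O(2^{-k/3}).$$
Summing this tail bound proves the theorem. □

### B.3 Settled graphs become nearly regular

Let $G$ be settled. For $a\in V(G_t)$, define its *deficit* and *relative deficit* by
$$\eta(a)=\Delta_t-d(a),\qquad x(a)=\frac{\eta(a)}{\Delta_t-2}\in[0,1).$$
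The function $\eta$ is additive, so $\eta(a)\geq w_a(V(G)\setminus M)$. The value $x(a)$ is the mean of its values at the two parents.

The histories of deficit zero are the vertices of $L^t(G[M])$. Each has a neighbor of deficit zero, because no component of $G[M]$ is a path.

For $a\in V(G_k)$, let $K_r(a)$ count the chains $a=a_k\in a_{k+1}\in\dots\in a_r$.

**Lemma 11** (Counting extensions). *Let $a\in V(G_k)$ and $y=x(a)+9\cdot2^{-k}$. The growth chain started at $a$ satisfies $\mathbb E\,x(a_t)\leq y$ for all $t\geq k$. If $y\leq1$, then*
$$K_r(a)\geq(1-y)^{r-k}\prod_{t=k}^{r-1}\Delta_t.$$

*Proof.* At depth zero, $\partial\eta(v)\leq\Delta d(v)\leq3\Delta(d(v)-2)$. For $g=\eta$, the last term in Lemma 8 is $-(\eta(p)-\eta(q))^2$. Hence $\partial\eta(b)\leq3\Delta(d(b)-2)$ for every history $b$.

The mean deficit of an edge at $b\in V(G_t)$ is therefore at most $2\eta(b)+3\Delta$. Its mean relative deficit is at most $x(b)+9\cdot2^{-t-1}$. Summing over $t\geq k$ proves the first claim.

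Now let $\bar x_t$ be the mean of $x(a_t)$ over the $K_t(a)$ chains, each with equal weight. Extending these chains first reweights each one by $d(a_t)$ and then takes one growth step. The reweighting cannot increase the mean, because degree is a decreasing function of $x$. Thus $\bar x_{t+1}\leq\bar x_t+9\cdot2^{-t-1}$, and $\bar x_t\leq y$ for all $t$. Finally,
$$K_{t+1}(a)/K_t(a)=\Delta_t-(\Delta_t-2)\bar x_t\geq(1-y)\Delta_t.\qquad\square$$

Let $r$ be large and $k_1=\lceil\log r\rceil+5$. A history $a$ of deficit zero at depth $k\leq k_1$ has a descendant of deficit zero at depth $k_1$. Applying Lemma 11 to that descendant gives
$$K_r(a)\geq\frac12\prod_{t=k_1}^{r-1}\Delta_t\geq2^{-O((k_1-k+1)\log r)}\prod_{t=k}^{r-1}\Delta_t. \tag{B.3}$$

**Corollary 12** (Near-regularity). *For a settled graph, $\Lambda_r=2^{O(\log^2r)}$, and the mean $f_r$ of $x$ on $V(G_r)$ is $O(r^{-1}\log^2r)$. In particular, $\bar d_r/\Delta_r=1-O(r^{-1}\log^2r)$.*

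*Proof.* There are $2^rn_r=n_0\prod_{t<r}\bar d_t$ flags, so (B.3) with $k=0$ proves the first claim. By (A.1), $f_t$ is nonincreasing. Since $\bar d_t/\Delta_t\leq1-f_t/3$, we obtain $rf_r\leq\sum_{t<r}f_t\leq3\ln\Lambda_r$. □

### B.4 Confinement to radius two

*Proof of Theorem 3.* Let $Q$ be the law of a uniform flag $(a_0,\dots,a_r)$, and let $P$ denote the growth chain. Write $x_t=x(a_t)$. Under $Q$, the sequence $x_r,x_{r-1},\dots,x_0$ is a martingale with mean $f_r$. Given $a_k$, the law of $(a_k,\dots,a_r)$ has density
$$\frac{dQ}{dP}=\frac{\prod_{t=k}^{r-1}d(a_t)}{K_r(a_k)},\qquad\text{where}\quad\frac{d(a_t)}{\Delta_t}=1-x_t\Big(1-\frac2{\Delta_t}\Big). \tag{B.4}$$
Put
$$\ell=\log r,\quad k=\lfloor\ell-3\log\ell\rfloor,\quad u=\lfloor\ell-\tfrac12\log\ell\rfloor,\quad s=\lceil\ell^3\rceil,\quad\theta=\ell^{1.2}/r.$$
Call an event *likely* if its $Q$-probability tends to one.

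**Through depth $u$.** By Corollary 12, $\mathbb E_Q\,\eta(a_k)=(\Delta_k-2)f_r=O(1/\ell)$. Thus $\eta(a_k)=0$ is likely. On this event, (B.3) bounds the density in (B.4) by
$$2^{O(\ell\log\ell)}\exp\Big(-\frac13\sum_{t=k}^{r-1}x_t\Big).$$
It is therefore likely that this sum is at most $\ell^{1.1}$. In that case $x_t\leq3\ell^{1.1}/r$ for some $t\in[r/2,r)$. Stop the martingale at the largest such $t$. Optional stopping and Markov's inequality show that $x_u\leq\theta$ is likely.

If $x_u\leq\theta$, then $\eta(a_u)=O(\ell^{0.7})\leq u$ for large $r$. A vertex $y\in F_u\setminus N[M]$ would give $\eta(a_u)\geq w_{a_u}(N[y])\geq u+1$ by Lemma 7. Hence $x_u\leq\theta$ implies $F_u\subseteq N[M]$.

**From depth $u$ to depth $s$.** Let $B$ be the event $F_s\not\subseteq N[M]$, and condition on a value of $a_u$ with $x_u\leq\theta$. While $F_t\subseteq N[M]$, Lemma 7 shows that at most $\Delta\eta(a_t)$ next steps leave $N[M]$. Since $d(a_t)>2^t$, their total $P$-probability is $O(x_t)$. Lemma 11 gives $\mathbb E_P\,x_t=O(\theta)$. Thus, for large $r$,
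$$P(B\mid a_u)=O(s\theta)\leq r^{-1/2}.$$

We transfer this estimate by the standard entropy inequality
$$Q(B)\ln\frac1{P(B)}\leq\ln2+\mathbb E_Q\ln\frac{dQ}{dP},$$
applied conditionally on $a_u$. By (B.4), Lemma 11 and the bound $-\ln(1-y)\leq y+y^2$ for $0\leq y\leq1/2$,
$$\ln\frac{dQ}{dP}\leq\sum_{t=u}^{r-1}(x_u-x_t)+O(1+r2^{-u}+r\theta^2)=\sum_{t=u}^{r-1}(x_u-x_t)+O(\sqrt\ell).$$

We now average over all $a_u$ with $x_u\leq\theta$. Given $a_t$, the variable $x_u$ has $Q$-mean $x_t$, and its covariance with a nonincreasing function of itself is at most zero. Hence
$$\mathbb E_Q\big[(x_u-x_t)\mathbf 1[x_u\leq\theta]\big]\leq0.$$
It follows that $Q(B\text{ and }x_u\leq\theta)=O(\ell^{-1/2})$. So $F_s\subseteq N[M]$ is likely.

**From depth $s$ to depth $r$.** Embed $G$ as an induced subgraph of a $\Delta$-regular graph $G^+$. To construct $G^+$, repeatedly take two copies and join corresponding vertices of degree below $\Delta$.

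By Corollary 12, the flags of $G$ form at least a $2^{-O(\ell^2)}$ fraction of the flags of $G^+$. Lemma 10(1), applied to $G^+$, gives
$$Q(F_r\not\subseteq N[F_s])\leq2^{O(\ell^2)}\cdot9r\,2^{-s}\to0.$$
Thus $F_r\subseteq N^2[M]$ is likely. The histories with footprint in a set $S$ are exactly the vertices of $L^r(G[S])$, which gives the equivalent statement. □

### B.5 Cutting into isomorphic pieces

**Proposition 13.** *Let $G,H$ be 1-WL-equivalent graphs of minimum degree at least three, not necessarily connected. With $\Lambda=\max(\Lambda_r(G),\Lambda_r(H))$,*
$$\varepsilon(G_r,H_r)\leq4\sqrt{(r+1)\Lambda}\;2^{-r/2}.$$

*Proof.* Fix a threshold $\gamma\in(1/2,1)$. Let $T$ be the universal cover of a component of $G$ or $H$. A history $a\in V(T_r)$ defines a probability measure $2^{-r}w_a$ on $V(T)$. Let $C(a)$ be the set of vertices $v$ such that every component of $T-v$ has mass at most $\gamma$.

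The set $C(a)$ contains a weighted centroid and lies in the finite subtree $F(a)$. It is also connected. Indeed, suppose $v$ lies strictly between two of its members. Then each component of $T-v$ is contained in a branch at one of these members. Let $z(a)$ be the center of the finite tree $C(a)$, which is a vertex or an edge of $T$. The map $z$ commutes with isomorphisms of trees.

*The pieces.* Delete each edge of $G_r$ whose lifts have different values of $z$ at their two ends. For every vertex or edge $o$ of $G$, choose one lift $\tilde o$. The deck group acts simply transitively on the lifts of $o$. Each history of $G$ therefore has exactly one lift whose center is a chosen $\tilde o$, and the same holds for each remaining edge. The remaining graph is thus isomorphic to
$$\bigsqcup_{o\in V(G)\cup E(G)}T_r\big[z^{-1}(\tilde o)\big].$$

For fixed $r$ and $\gamma$, the piece indexed by $o$ depends only on the rooted tree $(T,\tilde o)$. That tree is determined by the stable color of $o$, or by its two endpoint colors. The graphs $G$ and $H$ have equally many vertices of each color and equally many edges of each color pair. The same deletion in $H_r$ therefore leaves an isomorphic graph.

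*The number of deleted edges.* Choose one side of each edge $e$ of $T$, and let $\Phi_e(a)$ be its mass. If the sides are chosen away from a base vertex, then $\Phi(a)\in\ell^2(E(T))$. The map $\Phi$ follows the midpoint rule, and root edges have length one. Switching a side only changes the sign of one coordinate of $\Phi(a)-\Phi(c)$. Lengths are therefore invariant under deck transformations, and Lemma 9 applies.

Choose $\gamma$ uniformly. For adjacent $a,c$, the centers can differ only if $\gamma$ lies between the two masses of some side of some edge. This has probability at most $2\|\Phi(a)-\Phi(c)\|_1$. The vector $\Phi(a)-\Phi(c)$ is supported on the subtree $F(\{a,c\})$, which has at most $r+1$ edges. The probability is therefore at most $2\sqrt{r+1}\,\|\Phi(a)-\Phi(c)\|_2$.

By Lemma 9 and Cauchy–Schwarz, the expected fraction deleted from either graph is at most $2\sqrt{3(r+1)\Lambda2^{-r}}$. Some threshold achieves this bound for the two graphs together. □

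*Proof of Theorem 6, parts 1 and 2.* Regular graphs of the same order and degree are 1-WL-equivalent and have $\Lambda=1$. For part 2, pass to a common depth at which both graphs are settled. They remain 1-WL-equivalent, and Corollary 12 bounds $\Lambda$. □

### B.6 The merging criterion

*Proof of Theorem 4.* Necessity follows from $\operatorname{ed}(G_r,H_r)\geq|n_{r+1}(G)-n_{r+1}(H)|$.

For sufficiency, we may assume that both graphs are settled. Since $\bar d_r=2n_{r+1}/n_r$, the mean degrees of $G_r$ and $H_r$ have ratio tending to one. By Corollary 12, $G$ and $H$ then have the same maximum degree $\Delta$.

Put $k=\lceil\log r\rceil$, $j=r-k$ and $D=\Delta_j$, which is even. We extend each of $G_j,H_j$ to a $D$-regular graph as follows.

1. Join nonadjacent vertices of degree below $D$ for as long as possible. The vertices still below degree $D$ form a clique. Their total missing degree is therefore at most $D^2$, and it is even.
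2. Pair up the missing incidences. For each pair, add a copy of $K_{D+1}$ with one edge removed, and join the two ends of that edge to the two incidences.
3. Equalize the two orders by adding $D$-regular circulant graphs, which exist at every order above $D$.

This gives $D$-regular graphs $X\supseteq G_j$ and $Y\supseteq H_j$ of a common order
$$n=\max(n_j(G),n_j(H))+O(D^3).$$
Since $n_j\geq2^{j(j-3)/2}$, we have $n\sim n_j(G)\sim n_j(H)$. Moreover $G_r\subseteq X_k$, and Corollary 12 gives
$$\frac{|E(G_r)|}{|E(X_k)|}=\frac{n_j(G)}n\prod_{t=j}^{r}\frac{\bar d_t}{\Delta_t}\to1.$$
The same holds for $H_r\subseteq Y_k$.

By Theorem 6(1), $X_k$ and $Y_k$ have a common subgraph containing a $1-o(1)$ fraction of their edges. Remove its edges that lie outside $G_r$ or outside $H_r$. What remains is a common subgraph of $G_r$ and $H_r$ containing a $1-o(1)$ fraction of their edges. □

### B.7 A stability form of Whitney's theorem

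**Lemma 14.** *If $X,Y$ have minimum degree at least $\delta\geq12$, then*
$$\operatorname{ed}(L(X),L(Y))\geq\frac{\delta}{18}\operatorname{ed}(X,Y).$$

*Proof.* A largest common subgraph of the line graphs gives a partial injection $\varphi$ from $E(X)$ to $E(Y)$. Call two incident edges of $X$ *broken* unless both have images and these images are incident. Define broken pairs of $Y$ using $\varphi^{-1}$. There are $b=\operatorname{ed}(L(X),L(Y))$ broken pairs in total.

For $v\in V(X)$ of degree $d$, choose $\psi(v)\in V(Y)$ lying on the largest number $z$ of images of edges at $v$. We claim that at least $d(d-z)/6$ pairs at $v$ are broken.

- If $z\leq d/3$, each image meets at most $2d/3-2$ of the others. Each edge at $v$ is then in at least $d/3$ broken pairs at $v$, giving at least $d^2/6$ such pairs.
- If $z>d/3$, an image avoiding $\psi(v)$ meets at most two images containing $\psi(v)$. At least $(d-z)(z-2)\geq d(d-z)/6$ pairs are then broken.

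Define $\psi':V(Y)\to V(X)$ symmetrically. Call an incidence $(v,e)$ of $X$ *wrong* if $\varphi(e)$ is undefined or avoids $\psi(v)$, and likewise in $Y$. By the claim, there are at most $W=6b/\delta$ wrong incidences in total.

Call $e$ and $\varphi(e)$ *consistent* if none of their four incidences is wrong. At most $2W$ edges of $X$ and $Y$ together are not consistent. Let $U$ be the set of vertices of $X$ that lie on at least two consistent edges.

If $v\in U$, then $\psi'(\psi(v))$ lies on every consistent edge at $v$, so it equals $v$. Thus $\psi$ is injective on $U$, and it maps each consistent edge $e$ inside $U$ onto $\varphi(e)$. These edges form a common subgraph of $X$ and $Y$.

A vertex outside $U$ lies on at most one consistent edge and at least $\delta-1$ other edges. At most $4W/(\delta-1)\leq W/2$ consistent edges of $X$ are therefore not inside $U$. Hence
$$\operatorname{ed}(X,Y)\leq2W+2\cdot W/2=18b/\delta.\qquad\square$$

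*Proof of Theorem 6, part 3.* By Whitney's theorem, $G_t\not\cong H_t$ for every $t$. These graphs have no isolated vertices, so $\operatorname{ed}(G_t,H_t)\geq1$. All their degrees are $\Theta(2^t)$ for large $t$. Applying Lemma 14 at each step from a fixed large depth gives
$$\operatorname{ed}(G_r,H_r)\geq2^{r^2/2-O(r)}.$$
Both graphs have $2^{r^2/2+O(r)}$ edges, so $\varepsilon(G_r,H_r)\geq2^{-O(r)}$. □
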